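# The SVM Regularization Path in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution of the soft-margin support vector machine is piecewise linear in its parameter $C$, and the number of bends was conjectured to be linear in the sample size $n$. The known counterexample uses about $n/2$ features and leaves open the case of a fixed number $d$ of features. We show that the conjecture fails for every $d\ge 2$. In the plane the worst case is $\Theta(n^2)$. In dimension $d$ it is $\Omega(n^d)$, and an upper bound in terms of $k$-sets matches this exponent if the $k$-set conjecture holds. Unconditionally, one path can realize $\Theta(n^d)$ labelings of its training set, the same order as all linear classifiers together. The construction also determines the cost of tuning $C$. The pseudo-dimension of tuning across tasks is $\Theta(d\log(n/d))$. Deciding whether some $C$ classifies a single validation point correctly is NP-complete, and requires time $n^{\Omega(d)}$ under the Exponential Time Hypothesis.

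## 1 Introduction

In 2004, Hastie, Rosset, Tibshirani and Zhu gave an algorithm that computes the support vector machine (SVM) for all values of its regularization parameter [12]. Their experiments suggested that the number of steps is linear in the sample size, and this empirical conjecture was repeated for many related methods. Gärtner, Jaggi and Maria refuted it with $2d+2$ points in $\mathbb R^d$ whose path has $\Omega(2^d)$ bends [9]. That example needs the dimension to grow with the sample, and their planar example gives only a linear bound. Does the conjecture survive when there are many observations and few features? How many different classifiers can one parameter select? How hard is it to find the best of them?

In Section 3, we bound the number of bends from above by relating them to the $k$-set problem of discrete geometry. A direct count gives $O(n^{d+1})$. We improve this by using the balance between the two classes that the intercept imposes.

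Section 4 contains our main result: a training set whose path stops at every point of a slightly deformed $d$-dimensional grid of classifiers, with $\lfloor n/8d\rfloor$ points per side. For fixed $d$, the two sections give the following bounds on the number of bends. To our knowledge, the best previous lower bound in every row was $\Omega(n)$.

| Dimension | Lower bound | Upper bound |
|---|---|---|
| $d=2$ | $\Omega(n^2)$ | $O(n^2)$ |
| $d=3,4$ | $\Omega(n^d)$ | $O(n^{d+1/3})$ |
| $d=5,6$ | $\Omega(n^d)$ | $O(n^{d+1/2})$ |
| $d\ge7$ | $\Omega(n^d)$ | $O(n^{d+1-\epsilon_d})$ with $\epsilon_d>0$ |

We do not close the gap for bends when $d\ge3$. For the number of distinct labelings along the path, our bound has the right order in every dimension $d\ge2$.

In Section 5, we apply the construction to the choice of $C$. We determine the sample complexity of tuning across tasks up to a constant factor. We also show that tuning on one task is NP-hard, even with a single validation point.

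### 1.1 Related Work

The closest work is that of Gärtner et al. [9], who embed the Goldfarb cube in an SVM. Mairal and Yu [18] prove an exponential lower bound for the Lasso, again in growing dimension. Positive results change the question, either by approximating the path [10, 18] or by perturbing the data [17]. We study exact paths on worst-case data.

Our construction uses families of nearly parallel hyperplanes, tilted alternately and given rapidly decreasing weights. This device comes from polytope theory. Rörig, Witte and Ziegler [19] use it to build zonotopes with large two-dimensional sections, extending an example of Eppstein, and it is related to the deformed products of Amenta and Ziegler [2]. An SVM does not let us choose hyperplanes and weights independently, and it has a quadratic term. Our contribution is to realize such an arrangement with unweighted labeled points and to control the solution for every $C$. To certify that the path visits a classifier, we fix the classifier and solve for multipliers that support it. Gärtner et al. also argue through optimality conditions, and Hu and Chen [13] use an inversion of this kind to obtain welfare weights that support a classification.

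The model of tuning across tasks is due to Gupta and Roughgarden [11], and Balcan et al. [5] apply it to the ElasticNet. Bounding pseudo-dimension by counting pieces is standard [4, 15], so the new part of our bound is the lower one. Sharma [21] studies the computational complexity of data-driven configuration, including tuning along Lasso paths. Sugishita and Carvalho [22] show that bilevel linear programming is NP-hard with one upper-level variable. Their lower level is a general linear program, whereas ours must be an ordinary SVM.

## 2 Problem Formalization

A training set consists of points $x_1,\dots,x_n\in\mathbb R^d$ with labels $y_i\in\{-1,+1\}$. Both labels occur, and $n_+$ is the number of positive ones. For $C>0$, the SVM solves

$$\min_{w,b}\ \tfrac12\|w\|^2+C\sum_{i=1}^n\big(1-y_i(w\cdot x_i+b)\big)_+ . \tag{1}$$

The optimal $w$ is unique, and we call it $w_C$. Let $b_C$ be the smallest optimal intercept. Our lower bounds do not depend on this tie-breaking rule. The *score* of a point $x$ is $f(x)=w\cdot x+b$. The prediction is $+1$ if $f(x)>0$ and $-1$ otherwise.

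**Definition 1.** A *bend* is a value of $C$ with no neighborhood on which $C\mapsto w_C$ is affine. Over all training sets of $n$ points in $\mathbb R^d$, let $B(n,d)$ be the largest number of bends. Let $\Lambda(n,d)$ be the largest number of distinct vectors of predictions on the training set as $C$ varies.

The *pattern* of $(w,b)$ is the vector of signs, in $\{-,0,+\}$, of the numbers $f(x_i)-y_i$. Patterns correspond to the faces of the arrangement of the $n$ hyperplanes $w\cdot x_i+b=y_i$ in $\mathbb R^{d+1}$. A point with $f(x_i)=y_i$ is *tight*.

The right derivative of the total hinge loss with respect to $b$ is $\#\{i:f(x_i)\ge y_i\}-n_+$. Hence $b_C$ is the $n_+$-th smallest of the numbers $y_i-w_C\cdot x_i$. Equivalently,

$$\#\{i:f(x_i)>y_i\}<n_+\le\#\{i:f(x_i)\ge y_i\}. \tag{2}$$

The following facts are standard in work on solution paths. We prove them in the Appendix without assuming general position.

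**Lemma 1.** *The solution $(w_C,b_C)$ is continuous in $C$ and in the points $x_i$. The values of $C$ at which it has a given pattern form an interval, on which it is affine in $C$. For $n>d$, there are at most $(2en/(d+1))^{d+1}$ patterns.*

## 3 Correspondence between Bends and Facets of Point Sets

Consider points in general position in $\mathbb R^k$. A *$j$-facet* is an oriented hyperplane through $k$ of them with exactly $j$ points strictly on its positive side. Let $K_k(n)$ be the largest number of $j$-facets, over all $j$ and all sets of at most $n$ points. Estimating it is known as the $k$-set problem.

Clearly $K_1(n)\le2$. It is known that $K_2(n)=O(n^{4/3})$ [7], that $K_3(n)=O(n^{5/2})$ [20], and that $K_k(n)=O(n^{k-\epsilon})$ for some $\epsilon>0$ depending on $k$ [1]. The $k$-set conjecture, posed for the plane in [8], is that $K_k(n)=n^{k-1+o(1)}$.

**Theorem 1.** *For every fixed $d$,*
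$$B(n,d)=O\Big(\sum_{k=1}^{\lceil d/2\rceil}n^{d+1-k}K_k(n)\Big).$$
*In particular $B(n,2)=O(n^2)$, and the $k$-set conjecture implies $B(n,d)\le n^{d+o(1)}$.*

*Proof.* Choose disjoint open intervals around the bends. Each contains three values of $C$ witnessing that $w_C$ is not affine there. By Lemma 1, these witnesses survive a small perturbation of the data. We may therefore assume that the coordinates of the $x_i$ are algebraically independent. We may also assume $n\ge d+2$.

By Lemma 1, it suffices to count faces that satisfy (2). The normals $(x_i,1)$ span $\mathbb R^{d+1}$, so the closure of each face contains a vertex of the arrangement. Condition (2) defines the graph of a continuous function of $w$, so it also holds at that vertex.

The only possible vertices with $w=0$ are $(0,\pm1)$. The faces incident to one of them correspond to faces of a central arrangement in $\mathbb R^{d+1}$, and there are $O(n^d)$ of these.

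At a vertex with $w\ne0$, at most $d$ tight points share a label, since such points lie on a hyperplane of $\mathbb R^d$. Both labels therefore occur among the tight points. For $d+2$ points with both labels present, the determinant with rows $(x_i,1,y_i)$ is a nonzero polynomial in the $x_i$, so they cannot all be tight. Thus exactly $d+1$ points are tight, and the vertex is incident to at most $3^{d+1}$ faces. It remains to count these vertices.

Split the tight points by label into sets $U$ and $U'$, with $|U|=d+1-k$ and $|U'|=k\le\lceil d/2\rceil$. Fix $U$, in at most $n^{d+1-k}$ ways. Let $y$ be its label and choose $o\in U$. The vector $w$ lies in the $k$-dimensional space $W$ orthogonal to all $x-o$ with $x\in U$. Let $\pi$ be the orthogonal projection onto $W$. For a large number $M$, form the indexed point set

$$Q=\{\pi x_i:y_i=-y\}\ \cup\ \{M\pi(x_i-o):y_i=y,\ x_i\notin U\}.$$

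For each vertex with this $U$, consider the affine function $F(z)=w\cdot z+b+y$ on $W$.

- If $y_i=-y$, then $F(\pi x_i)=f(x_i)-y_i$.
- If $y_i=y$ and $x_i\notin U$, then $F(M\pi(x_i-o))=M(f(x_i)-y_i)+b+y$. For large $M$, this has the sign of $f(x_i)-y_i\ne0$.

One $M$ works for all of the finitely many vertices. The hyperplane $F=0$ then contains exactly the $k$ points of $Q$ that come from $U'$, and these are affinely independent by genericity. By (2), the number $j$ of points on its positive side satisfies $n_+-d-1\le j\le n_+-1$.

After a small perturbation of $Q$ into general position, the same $k$ points span a $j$-facet. Since $U\cup U'$ determines the vertex, at most $(d+1)K_k(n)$ vertices share the set $U$. Summing over $U$ and $k$ completes the proof. ∎

## 4 A Training Set whose Path Visits a Grid

We first fix the intercept, which lets the positive points act as hinges of arbitrary weight. We then arrange the hinges in levels, so that each step of one level drives the next level through its whole range.

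### 4.1 Fixing the Intercept

Write $\lambda=1/C$. Call an affine function $h$ on $\mathbb R^p$ *admissible* if $h(0)\in\{0,2\}$.

**Lemma 2.** *Let $h_1,\dots,h_N$ be admissible and let $n\ge4N+3$. There is a training set of $n$ points in $\mathbb R^p$ such that, for every $C$, the solution of (1) is unique, has $b=1$, and has $w$ equal to the minimizer of*
$$G_\lambda(w)=\tfrac\lambda2\|w\|^2+\sum_{i=1}^N(h_i(w))_+ .$$

*Proof.* Represent $h(w)=-w\cdot x$ by the positive point $x$, and $h(w)=2+w\cdot x$ by the negative point $x$. At $b=1$, the loss of this point is $(h(w))_+$.

Place $N+1$ negative points and $n-2N-1\ge2(N+1)$ positive points at the origin. Their total loss at $b$ exceeds its value at $b=1$ by at least $(N+1)|b-1|$. The loss of the other points changes by at most $N|b-1|$. So $b=1$ is the unique best intercept for every $w$. ∎

### 4.2 Setting up the Levels

Fix a dimension $p\ge1$ and an integer $m\ge2$, and write $[m]=\{1,\dots,m\}$. For $j\in[p]$, let $S_j=\{a_{j1}<\dots<a_{jm}\}$ be a set of positive integers, all smaller than an integer $\rho$. Put

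$$\delta=\frac1{4p\rho},\qquad c_j=\Big(\frac\delta m\Big)^j,\qquad L=\frac1{c_{p+1}}.$$

For $w\in\mathbb R^p$, define
$$s=w_1,\qquad u_1=\frac{2-s}{c_1},\qquad u_j=Lw_j\quad(2\le j\le p),\qquad u_{p+1}=0.$$
Level $j$ consists of the $m$ functions

$$h_{ji}(w)=c_j\big(u_j-a_{ji}s+(-1)^i\delta u_{j+1}\big),\qquad i\in[m]. \tag{3}$$

They are admissible, since $h_{1i}(0)=2$ and $h_{ji}(0)=0$ for $j\ge2$. From now on, $G_\lambda$ refers to these $pm$ functions.

When $s>0$ we use the coordinates $t_j=u_j/s$. They determine $w$, because $s=2/(1+c_1t_1)$. In these coordinates, $h_{ji}$ has the sign of $t_j-a_{ji}+(-1)^i\delta t_{j+1}$. The zero sets therefore form a slightly deformed copy of the grid $S_1\times\dots\times S_p$.

A point $w$ minimizes $G_\lambda$ exactly when $\lambda w+\sum\alpha_{ji}\nabla h_{ji}=0$ for some *valid* multipliers. Valid means that $\alpha_{ji}\in[0,1]$, with $\alpha_{ji}=1$ if $h_{ji}(w)>0$ and $\alpha_{ji}=0$ if $h_{ji}(w)<0$. Set

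$$A_j=\sum_i\alpha_{ji},\qquad T_j=\sum_i(-1)^{i-1}\alpha_{ji},\qquad \kappa=\lambda s,\qquad \xi_j=\frac{\lambda w_j}{c_jL}.$$

Since $c_{j-1}\delta=mc_j$, the coordinates of the optimality condition read

$$\kappa=A_1+\sum_{j,i}c_ja_{ji}\alpha_{ji}, \tag{4}$$

$$A_j+\xi_j=mT_{j-1}\qquad(2\le j\le p). \tag{5}$$

The right side of (4) always lies between $0$ and $m+p\delta\rho\le2m$. When $s>0$ we have $\xi_j=\kappa t_j/(c_jL^2)$.

Suppose that $s>0$ and $0\le t_{j+1}\le\rho$. Since $\delta\rho\le1/4$, the values $h_{ji}(w)$ strictly decrease in $i$. Valid multipliers at level $j$ then form a *staircase* $(1,\dots,1,\theta,0,\dots,0)$, which is determined by its sum $A_j$. For a staircase,

$$T_j=\varphi(A_j),\qquad\text{where }\varphi(A)=\operatorname{dist}(A,2\mathbb Z). \tag{6}$$

Up to the small terms $\xi_j$, equations (5) thus iterate a sawtooth map: $A_j\approx m\varphi(A_{j-1})$. The next Lemma shows that every branch of this map can be inverted despite those terms. Put $g_j=(2m)^{j-p-1}$.

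**Lemma 3.** *Let $2\le j\le p$, $0\le\kappa\le2m$, $0\le t_j\le\rho$ and $A_j\in[g_j,m-g_j]$. With $\xi_j=\kappa t_j/(c_jL^2)$, the equation $m\varphi(A)=A_j+\xi_j$ has exactly one solution in each interval $[i-1,i]$, $i\in[m]$. Every solution is at distance at least $g_{j-1}$ from the integers.*

*Proof.* We have
$$0\le\xi_j\le\frac{2m\rho\,c_{p+1}^2}{c_p}=2\rho\delta\,c_{p+1}\le(2m)^{-p-1}\le \frac{g_j}2 .$$
Hence $(A_j+\xi_j)/m\in[g_{j-1},1-g_{j-1}]$. The function $\varphi$ maps each $[i-1,i]$ isometrically onto $[0,1]$. ∎

### 4.3 Classifiers on the Path

**Proposition 1.** *Choose $i_1,\dots,i_{p-1}\in[m]$ and $t_p\in[a_{p1},a_{pm}]$. Define $w$ by*
$$t_j=a_{j,i_j}-(-1)^{i_j}\delta t_{j+1}\qquad(j=p-1,\dots,1).$$
*Then $|t_j-a_{j,i_j}|\le1/(4p)$ for $j<p$, and $w$ minimizes $G_\lambda$ for some $\lambda>0$.*

*If also $t_p=a_{p,i_p}$ for some $i_p$, then $w$ minimizes $G_\lambda$ on an open interval of values of $\lambda$. On this interval, the multipliers are unique and form staircases with $A_j\in(i_j-1,i_j)$ for all $j$.*

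*Proof.* By downward induction, $0\le t_j\le\rho$ and $|t_j-a_{j,i_j}|\le\delta\rho=1/(4p)$. In particular $s>0$.

We solve for the multipliers starting from the last level. Take $A_p=i-\frac12$ if $t_p=a_{pi}$, and $A_p=i$ if $a_{pi}<t_p<a_{p,i+1}$. In both cases $A_p\in[g_p,m-g_p]$.

Treat $\kappa\in[0,2m]$ as a free variable. For $j=p,\dots,2$, Lemma 3 gives a unique $A_{j-1}\in(i_{j-1}-1,i_{j-1})$ with
$$m\varphi(A_{j-1})=A_j+\frac{\kappa t_j}{c_jL^2}.$$
It lies in $[g_{j-1},m-g_{j-1}]$, so the recursion continues. The staircases with sums $A_1,\dots,A_p$ are valid at $w$, by the choice of $A_p$ and because $h_{j,i_j}(w)=0$ for $j<p$.

These multipliers depend continuously on $\kappa$. The right side of (4) is therefore a continuous map from $[0,2m]$ to $(0,2m]$, and it has a fixed point $\kappa>0$. With $\lambda=\kappa/s$, both (4) and (5) hold.

Now let $t_p=a_{p,i_p}$. Exactly the $p$ functions $h_{j,i_j}$ vanish at $w$, and their multipliers lie in $(0,1)$. They have no other common zero in $\mathbb R^p$: their vanishing forces $u_j=t_js$ for $j=p,\dots,1$, and then $2-s=c_1t_1s$. Their gradients are thus linearly independent. So the multipliers are unique, and they remain valid when adjusted to a small change in $\lambda$. ∎

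We call the $m^p$ points in the second part of Proposition 1 *grid points*. The next Proposition is a converse. While the last coordinate is strictly inside its range, all the others are held near the grid.

**Proposition 2.** *For every $\lambda>0$, the minimizer of $G_\lambda$ has $s>0$, $\lambda s\le2m$, and $0\le t_j\le\rho$ for $j\ge2$. If $a_{p1}<t_p<a_{pm}$, then each $t_j$ with $j<p$ is within $1/(4p)$ of an element of $S_j$.*

The proof is in the Appendix. It applies Lemma 3 level by level to show that no $A_j$ with $j<p$ is an integer, which forces one hinge at each of these levels to vanish. We will need this converse in Section 5.2. Proposition 1 alone gives the main result.

**Theorem 2.** *For all $d\ge2$ and $n\ge16d$,*
$$B(n,d)\ge\Big\lfloor\frac n{8d}\Big\rfloor^d\qquad\text{and}\qquad\Big\lfloor\frac n{8d}\Big\rfloor^d\le\Lambda(n,d)\le2\Big(\frac{en}d\Big)^d .$$
*One training set, which may be taken in general position, attains both lower bounds. In particular, $B(n,2)=\Theta(n^2)$, and $\Lambda(n,d)=\Theta(n^d)$ for every fixed $d\ge2$.*

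*Proof.* Affine classifiers realize at most $2\sum_{i\le d}\binom{n-1}i\le2(en/d)^d$ labelings of $n$ points [6].

For the lower bounds, take $p=d$, $m=\lfloor n/8d\rfloor$, $S_j=[m]$ and $\rho=m+1$. We add *probe* points whose predictions identify the grid point. Let $e_j$ denote the standard basis vectors. When $b=1$, the points
$$-\tfrac12(1+c_1q)e_1\qquad\text{and}\qquad-\tfrac12(1+c_1q)e_1+\tfrac12c_1Le_j$$
have scores $\frac12c_1s(t_1-q)$ and $\frac12c_1s(t_1+t_j-q)$, respectively. Use the first kind for $q=\frac32,\frac52,\dots,m-\frac12$. Use the second kind for $q=\frac52,\frac72,\dots,2m-\frac12$ and each $j\ge2$. This makes $(2d-1)(m-1)\le2dm-2$ probes.

At the grid point with indices $(i_1,\dots,i_d)$, we have $|t_j-i_j|\le1/8$. The probe scores are therefore nonzero, and their signs determine $i_1$ and every $i_1+i_j$. The scores have absolute value at most $2c_1\rho\le1$.

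Include each probe twice, once with each label. At least $4dm+3$ points remain, and we choose them by Lemma 2. A pair of probes contributes $(1-f)_++(1+f)_+\ge2$ to the loss, with equality when $|f|\le1$. Each grid point, with $b=1$, thus remains the unique solution on its interval of values of $C$.

The path therefore realizes $m^d$ labelings. It is also constant on $m^d$ disjoint open intervals, with a different value on each. At least two bends lie between consecutive intervals, so there are at least $2(m^d-1)\ge m^d$ bends. By continuity, as in the proof of Theorem 1, both lower bounds survive a small perturbation into general position. ∎

## 5 Complexity of Tuning the Regularization Parameter

A *task* is a training set of $n$ points in $\mathbb R^d$ together with between $1$ and $n$ labeled validation points. Let $\operatorname{err}_C$ map a task to the fraction of its validation points that the SVM trained with parameter $C$ misclassifies.

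### 5.1 Tuning across Tasks

**Definition 2.** Tasks $Z_1,\dots,Z_N$ are *shattered* if there are thresholds $\theta_i$ such that $(\mathbf 1[\operatorname{err}_C(Z_i)>\theta_i])_{i\le N}$ takes all $2^N$ values as $C$ varies. The *pseudo-dimension* is the largest such $N$.

**Theorem 3.** *For $d\ge2$ and $n\ge32d$, the pseudo-dimension of $\{\operatorname{err}_C:C>0\}$ is $\Theta(d\log(n/d))$, with absolute constants. The lower bound holds with one validation point per task.*

The full proof is in the Appendix. We use $d-1$ coordinates for the grid. In each task, the remaining coordinate reports one binary digit of one grid index. It is coupled so weakly that all the tasks are near the same grid point at the same value of $C$.

Suppose tasks are drawn independently from an unknown distribution, and we want a value of $C$ whose expected error is within $\epsilon$ of the best, with high constant probability. For $[0,1]$-valued losses of pseudo-dimension $D$, a sample of size $O(D/\epsilon^2)$ suffices [16]. Agnostic learning of a binary class of VC dimension $D$ needs $\Omega(D/\epsilon^2)$ samples for small $\epsilon$ [3]. Our shattered tasks contain that problem, since each validation point may carry either label. Hence $\Theta(d\log(n/d)/\epsilon^2)$ tasks are necessary and sufficient.

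### 5.2 Tuning on a Single Task

We now take the data to be rational, with coordinates of at most $\beta$ bits.

**Theorem 4.** *Given a training set and one labeled validation point, it is NP-complete to decide whether some $C>0$ classifies that point correctly. For fixed $d$, the problem can be solved in time $n^{d+O(1)}\operatorname{poly}(\beta)$. Under the Exponential Time Hypothesis, there is a constant $c>0$ such that, for every sufficiently large fixed $d$, it cannot be solved in time $O(n^{cd}\operatorname{poly}(\beta))$.*

*Proof.* By the proof of Lemma 1, for a fixed pattern satisfying (2), the question is the feasibility of a system of linear equations and inequalities, some of them strict. The pattern is thus a polynomially checkable certificate. For fixed $d$, all $O(n^{d+1})$ patterns can be listed by inserting the hyperplanes one at a time and solving linear programs. This proves both upper bounds.

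*The reduction.* Take a Subset Sum instance with $\ell$ positive integers and target $\tau_0$. Split the integers into $k$ blocks of size at most $\lceil\ell/k\rceil$. Put
$$m=2^{\lceil\ell/k\rceil},\qquad p=k+2,\qquad d=p+1,\qquad\tau=\tau_0+k.$$
Let $S_2,\dots,S_{p-1}$ list the subset sums of the blocks, each increased by one. Pad each set to size $m$ with integers larger than $\tau$. The instance is solvable exactly when one element from each of these sets can be chosen with total $\tau$. Let $S_1=S_p=[m]$, and let $\rho$ exceed the largest element by one.

Define four linear forms on $\mathbb R^p$, and the positive part of their maximum:
$$v_{1,2}(w)=\pm\Big(\sum_{j=2}^{p-1}u_j-\tau s\Big)-\frac s4,\qquad v_{3,4}(w)=\pm\Big(u_p-\frac{3s}2\Big),\qquad V=\max(0,v_1,\dots,v_4).$$
The function $V$ is $\Gamma$-Lipschitz for $\Gamma=pL+\tau+2$. Put $\eta=1/(2\Gamma)$. Add a coordinate $z$, and use Lemma 2 to realize the objective

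$$G_\lambda(w)+\tfrac\lambda2z^2+\sum_{r=1}^4(\eta v_r(w)-z)_+ \tag{7}$$

with $n=4(pm+4)+3$ points in $\mathbb R^d$. The validation point is $-e_1+(16m/\eta)e_d$, with label $-1$. Its score is
$$f=1-w_1+16mz/\eta .$$

Fix $\lambda$. Let $(w,z)$ minimize (7). Let $w^\circ$ minimize $G_\lambda$, with coordinates $s^\circ$ and $t_j^\circ$, and put $V^\circ=V(w^\circ)$. The four new hinges vanish at $(w^\circ,\eta V^\circ)$. Comparing with this point and using the $\lambda$-strong convexity of $G_\lambda$ gives

$$\|w-w^\circ\|^2+z^2\le(\eta V^\circ)^2. \tag{8}$$

*Solvable instances.* Proposition 1 gives a $\lambda$ with $t_p^\circ=3/2$ and $|\sum_{j=2}^{p-1}t_j^\circ-\tau|\le1/4$. Then $V^\circ=0$, so (8) gives $(w,z)=(w^\circ,0)$. Since $0\le c_1t_1^\circ\le1/8$, we have $s^\circ\ge16/9$. Thus $f\le-7/9$, and the prediction is correct.

*Unsolvable instances.* We claim that $V^\circ\ge s^\circ/4$ for every $\lambda$. Otherwise $|t_p^\circ-3/2|<1/4$ and $|\sum_{j=2}^{p-1}t_j^\circ-\tau|<1/2$. Proposition 2 would then give elements of $S_2,\dots,S_{p-1}$ whose sum is within $3/4$ of $\tau$, and hence equal to $\tau$.

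Proposition 2 also gives $\|w^\circ\|\le s^\circ(1+p\rho/L)\le2s^\circ$, so $\eta V^\circ\le s^\circ$. By (8),
$$w_1\le2s^\circ\qquad\text{and}\qquad V(w)\ge V^\circ-\Gamma\eta V^\circ\ge s^\circ/8 .$$
Optimality in $z$ says that $\lambda z$ is the sum of the multipliers of the four new hinges. Hence $z\ge0$. If $z<\eta V(w)$, one of these multipliers equals $1$, so $z\ge1/\lambda\ge s^\circ/(2m)$. In either case $z\ge\eta s^\circ/(8m)$. Therefore $f\ge1$, and the prediction is wrong for every $C$.

*Running times.* All coordinates have $O(d\log(dm\rho\tau))$ bits. Taking $k=\ell$ gives $m=2$ and a polynomial-time reduction, which proves NP-hardness.

The Exponential Time Hypothesis, with the sparsification lemma [14] and the textbook reduction from 3-SAT, gives a constant $c_0>0$ such that Subset Sum on $\ell$ integers of $O(\ell)$ bits cannot be solved in time $O(2^{c_0\ell})$. Put $c=c_0/3$, fix $d\ge\max(6,1/c)$, and take $k=d-3$. Then $n=O(2^{\ell/(d-3)})$. The reduction, followed by an algorithm with the stated running time, would take time $2^{2c\ell}\operatorname{poly}(\ell)$. This is a contradiction. ∎

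The reduction separates a best score of at most $-7/9$ from scores that are always at least $1$. The same hardness therefore holds when validation uses the hinge or logistic loss.

## 6 Discussion

A small number of features does not make the SVM path linear. Two features allow quadratically many bends, and with $d$ features one parameter can select as many labelings as all linear classifiers, up to a factor depending only on $d$. Under the Exponential Time Hypothesis, a method that avoids tracing the path still needs time $n^{\Omega(d)}$ to find the best $C$.

These are worst-case statements about exact solutions. The features in our examples have very different scales. Their range is polynomial in $n$ in Theorem 2 for fixed $d$, but exponential in the NP-hardness reduction. The results do not conflict with the short paths seen in practice or with guarantees for approximate paths [10].

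The exact order of $B(n,d)$ for $d\ge3$ remains open. We expect it to be $\Theta(n^d)$. The count in Theorem 1 uses only the balance condition (2), so a proof might use the other optimality conditions to avoid the $k$-set problem.

## References

[1] N. Alon, I. Bárány, Z. Füredi and D. Kleitman. Point selections and weak ε-nets for convex hulls. *Combinatorics, Probability and Computing*, 1992.

[2] N. Amenta and G. Ziegler. Deformed products and maximal shadows of polytopes. *Contemporary Mathematics* 223, 1999.

[3] M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[4] M.-F. Balcan, D. DeBlasio, T. Dick, C. Kingsford, T. Sandholm and E. Vitercik. How much data is sufficient to learn high-performing algorithms? *STOC*, 2021.

[5] M.-F. Balcan, M. Khodak, D. Sharma and A. Talwalkar. Provably tuning the ElasticNet across instances. *NeurIPS*, 2022.

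[6] T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 1965.

[7] T. Dey. Improved bounds for planar k-sets and related problems. *Discrete & Computational Geometry*, 1998.

[8] P. Erdős, L. Lovász, A. Simmons and E. Straus. Dissection graphs of planar point sets. In *A Survey of Combinatorial Theory*, 1973.

[9] B. Gärtner, M. Jaggi and C. Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 2012.

[10] J. Giesen, M. Jaggi and S. Laue. Approximating parameterized convex optimization problems. *ACM Transactions on Algorithms*, 2012.

[11] R. Gupta and T. Roughgarden. A PAC approach to application-specific algorithm selection. *SIAM Journal on Computing*, 2017.

[12] T. Hastie, S. Rosset, R. Tibshirani and J. Zhu. The entire regularization path for the support vector machine. *JMLR*, 2004.

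[13] L. Hu and Y. Chen. Fair classification and social welfare. arXiv:1905.00147, 2019.

[14] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 2001.

[15] T. Q. Le, A. T. Nguyen and V. A. Nguyen. Provably data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2602.02406, 2026.

[16] Y. Li, P. Long and A. Srinivasan. Improved bounds on the sample complexity of learning. *Journal of Computer and System Sciences*, 2001.

[17] Y. Li and Y. Singer. The well tempered Lasso. arXiv:1806.03190, 2018.

[18] J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. *ICML*, 2012.

[19] T. Rörig, N. Witte and G. Ziegler. Zonotopes with large 2D-cuts. *Discrete & Computational Geometry*, 2009.

[20] M. Sharir, S. Smorodinsky and G. Tardos. An improved bound for k-sets in three dimensions. *Discrete & Computational Geometry*, 2001.

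[21] D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.

[22] N. Sugishita and M. Carvalho. Complexity of bilevel linear programming with a single upper-level variable. Preprint, 2025.

## 7 Appendix

### 7.1 Proof of Lemma 1

Comparison with $(w,b)=(0,0)$ gives $\|w_C\|^2\le2Cn$. The intercept is an order statistic of the numbers $y_i-w_C\cdot x_i$, so it is a continuous function of $w_C$ and the data. Along a convergent sequence of instances, the solutions are therefore bounded, and every limit point minimizes the limiting objective. Uniqueness of $w_C$ gives continuity.

A pair $(w,b)$ is optimal exactly when there are multipliers $\mu_i\in[0,C]$ with
$$w=\sum_i\mu_iy_ix_i,\qquad\sum_i\mu_iy_i=0,$$
such that $\mu_i=C$ if $y_if(x_i)<1$ and $\mu_i=0$ if $y_if(x_i)>1$.

Fix a pattern that satisfies (2). These conditions, together with $C>0$ and the pattern itself, are linear equations and inequalities in $(C,w,b,\mu)$. They define a convex set, and each of its points has $(w,b)=(w_C,b_C)$. Its projection to $C$ is thus an interval on which the solution is affine.

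Finally, $n$ hyperplanes in $\mathbb R^{d+1}$ determine at most $\sum_{i\le d+1}2^i\binom ni\le(2en/(d+1))^{d+1}$ faces. ∎

### 7.2 Proof of Proposition 2

Equation (4) gives $0\le\lambda s\le2m$. If $s=0$, it forces all multipliers to vanish, and then $w=0$. But $h_{1i}(0)=2$ requires $\alpha_{1i}=1$. So $s>0$.

We prove $0\le t_j\le\rho$ for $j=p,\dots,2$, starting from $t_{p+1}=0$. Assume it holds for $t_{j+1}$.

- Suppose $t_j>\rho$. Every $h_{ji}$ is positive and $\xi_j>0$, so $A_j+\xi_j>m$. For even $i<m$ we have $h_{j-1,i}>h_{j-1,i+1}$, and hence $\alpha_{j-1,i}\ge\alpha_{j-1,i+1}$. Pairing these terms gives $T_{j-1}\le\alpha_{j-1,1}\le1$, which contradicts (5).
- Suppose $t_j<0$. Every $h_{ji}$ is negative and $\xi_j<0$, so $A_j+\xi_j<0$. Now $h_{j-1,i}>h_{j-1,i+1}$ for odd $i<m$. Pairing these terms gives $T_{j-1}\ge0$, which again contradicts (5).

The multipliers at every level thus form a staircase, and (6) applies.

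If $a_{p1}<t_p<a_{pm}$, then $\alpha_{p1}=1$ and $\alpha_{pm}=0$, so $A_p\in[1,m-1]$. Apply Lemma 3 to (5) for $j=p,\dots,2$. It shows that each $A_j$ with $j<p$ lies in $[g_j,m-g_j]$ and is not an integer. Some $\alpha_{ji}$ is therefore strictly between $0$ and $1$, which forces $h_{ji}(w)=0$. Hence $|t_j-a_{ji}|=\delta t_{j+1}\le1/(4p)$. ∎

### 7.3 Proof of Theorem 3

*Upper bound.* Let $P=(2en/(d+1))^{d+1}$. On each of the at most $P$ intervals of Lemma 1, every validation score is affine in $C$, so its prediction changes at most once. The error of one task is thus constant on each of at most $(n+1)P$ intervals. For $N$ tasks, the common refinement has at most $N(n+1)P$ intervals. Shattering requires $2^N\le N(n+1)P$. Since $\log n\le d+\log(n/d)$, this gives $N=O(d\log(n/d))$.

*Lower bound.* Take $p=d-1$, $m=\lfloor n/8d\rfloor\ge4$, $S_j=[m]$ and $\rho=m+1$. Put $q=\lfloor\log_2(m/2)\rfloor\ge1$. For each $r\in[2^q]^p$, choose $\lambda_r$ in the open interval that Proposition 1 gives for the grid point with indices $(2r_1,\dots,2r_p)$.

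We build one task for each pair $(j,k)\in[p]\times[q]$. For $a\in[2^q]$, let $\psi(2a-1)=\psi(2a)$ equal $+1$ if the $k$-th binary digit of $a-1$ is one, and $-1$ otherwise. Let $\psi$ vanish at all other integers. Add a coordinate $z$ and replace each function of level $j$ by
$$h_{ji}(w)-\eta\big(\psi(i)-\psi(i-1)\big)z,$$
where $\eta>0$. The functions remain admissible, so Lemma 2 realizes them with $n$ points in $\mathbb R^d$. At $\lambda=\lambda_r$, optimality in $z$ reads

$$\frac{\lambda_rz}\eta=\sum_i\alpha_{ji}\big(\psi(i)-\psi(i-1)\big). \tag{9}$$

As $\eta\to0$, the solutions and multipliers stay bounded, and every limit point satisfies the optimality conditions for $G_{\lambda_r}$. Those multipliers are unique by Proposition 1. At level $j$ they form a staircase with sum $2r_j-1+\theta$ for some $\theta\in(0,1)$. The right side of (9) therefore tends to
$$(1-\theta)\psi(2r_j-1)+\theta\psi(2r_j)=\psi(2r_j).$$

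There are finitely many $r$, so for small $\eta$ the sign of $z$ is $\psi(2r_j)$ for all of them. Take the validation point $Me_d$ with label $+1$. Its score is $Mz+1$, which has the sign of $z$ for all $r$ once $M$ is large.

At $C=1/\lambda_r$, the error of task $(j,k)$ is then $0$ if the $k$-th digit of $r_j-1$ is one, and $1$ otherwise. As $r$ varies, all $2^{pq}$ error vectors occur. These $pq=\Omega(d\log(n/d))$ tasks are shattered with thresholds $1/2$. ∎
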